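# AN INVERSE THEOREM FOR THE TENSOR-TRAIN DECOMPOSITION IN A RANDOM ORDERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ranks of a tensor train depend on the ordering of the modes. We study the tensors for which many orderings are good. Say that a tensor has degree $m$ if it is a linear combination of rank-one tensors that differ from one fixed rank-one tensor, the background, in at most $m$ modes. Suppose that a complex tensor of unit norm has TT-approximations with ranks $r$ and error $\tau$ in a fraction $\kappa$ of all orderings. We prove that it can be approximated with squared error $\tau^2+\varepsilon^2$ by a sum of $\mathcal O(r/(\kappa\varepsilon^2))$ tensors of degree $\mathcal O(\log(2r/(\kappa\varepsilon)))$. Neither bound depends on the dimension or on the mode sizes, and the linear dependence on $r$ is optimal. The backgrounds are drawn independently by a sweep whose cost is linear in the dimension. The remaining coefficients solve a linear least squares problem of quasi-polynomial size. The underlying inequality also gives inverse theorems, with linear bounds, for the quantum product test at every acceptance probability and for the swap norm of a bounded function.

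**Key words.** tensors, high-dimensional problems, TT-format, canonical decomposition, inverse theorem, product test

**AMS subject classifications.** 15A69, 65F99, 68W20, 81P40

## 1. Introduction.

The tensor-train (TT) decomposition of Oseledets [11] reduces the approximation of a $d$-dimensional tensor to the SVD of $d-1$ unfolding matrices. These matrices depend on the order in which the modes are listed, whereas the canonical decomposition needs no order. By [11, section 3.1], a tensor of canonical rank $r$ has TT-ranks at most $r$ in every ordering. It is natural to ask for a converse: if TT-SVD succeeds after the modes have been shuffled, what is the reason?

A sum of a few rank-one terms is one possible reason. Another appears in the examples of [11]. The Laplace-like tensor
$$a\otimes b\otimes\dots\otimes b+\dots+b\otimes\dots\otimes b\otimes a$$
has TT-ranks at most 2 in every ordering, because each summand differs from $b\otimes\dots\otimes b$ in one mode. In the Scholes-like tensors of [11], each summand differs from a common rank-one tensor in two modes. We show that sums of tensors of this kind, with a logarithmic number of modes allowed to differ, account for all cases.

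Throughout, tensors are elements of $\mathbb C^{n_1}\otimes\dots\otimes\mathbb C^{n_d}$, the norm $\|\cdot\|$ is the Euclidean (Frobenius) norm, and scalar products are linear in the second argument. A *background* is a tuple $u=(u_1,\dots,u_d)$ of unit vectors $u_k\in\mathbb C^{n_k}$. Let $Q_k=I-u_ku_k^*$ act in mode $k$, and put
$$N_u=Q_1+\dots+Q_d .$$
This operator counts the modes that deviate from $u$. Denote by $\Pi_u^m$ the orthogonal projector onto its eigenspaces with eigenvalues at most $m$. The range of $\Pi_u^m$ is spanned by the rank-one tensors whose $k$th factor is $u_k$ for all but at most $m$ values of $k$. We call its elements *tensors of degree $m$ at $u$*.

We address three questions:

- How many backgrounds, and what degree, are needed for a tensor that is compressible in a random ordering?
- Can the backgrounds be found without nonconvex optimization?
- What survives if only a small fraction of the orderings is good?

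One estimate answers all three. Suppose that $\|\mathbf A\|=1$ and that a fraction $\kappa$ of the $2^d$ unfoldings of $\mathbf A$ lie within distance $\tau$ of matrices of rank $r$. Draw $M$ backgrounds independently by Algorithm 1 below, and let $\mathbf A_M$ be the best approximation to $\mathbf A$ by a sum of tensors of degree $m$ at these backgrounds. Theorem 5.1 states that
$$\mathbb E\,\|\mathbf A-\mathbf A_M\|^2\le\tau^2+\frac{4r}{\kappa M}+4\sqrt{\frac r\kappa}\;e^{-cm}.\tag{1.1}$$
Here and throughout, $c=1/20000$; we have not tried to optimize this constant. The first two terms have the form of the length-squared sampling bound for matrices of Frieze, Kannan, and Vempala [7]. The dimension does not appear.

The source of (1.1) is an analogue of the matrix inequality $(\sum_j\sigma_j^4)^{1/2}\le\sigma_1(\sum_j\sigma_j^2)^{1/2}$. Let $\Phi(\mathbf A)$ be the sum of the fourth powers of the singular values of an unfolding, averaged over all unfoldings. Theorem 4.3 gives, for $\|\mathbf A\|=1$,
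$$\Phi(\mathbf A)^{1/2}\le\max_u\|\Pi_u^m\mathbf A\|+2e^{-cm}.\tag{1.2}$$
The coefficient of the maximum is sharp.

Earlier results cover other regimes. Song, Woodruff, and Zhong [14] obtain canonical approximations whose rank $\mathcal O((r/\varepsilon)^{d-1})$ is exponential in $d$. Phan et al. [12] convert tensor trains to the canonical format, using decompositions of the individual cores. Eisenmann and Uschmajew [5] prove a sharp bound, uniform in $d$, for rank-one approximation of real tensors of rank two, and they raise the question of the dependence on the rank.

In quantum information, $\Phi(\mathbf A)$ is the acceptance probability of the product test [10, 8]. Harrow and Montanaro [8] and Soleimanifar and Wright [13] bound it in terms of the best rank-one approximation; see [15] for versions with more copies. Such bounds cannot reach below $1/2$, because the normalized $n\times n$ identity matrix has $\Phi>1/2$ while its spectral norm tends to zero. Inequality (1.2) applies at every value of $\Phi$. The same functional is the swap norm of Bhangale, Khot, Liu, and Minzer [3], who proved inverse theorems relating it to product functions multiplied by functions of low degree. To our knowledge, no such theorem with polynomial bounds has been published.

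Several ingredients have precedents. Sampling a tensor train mode by mode is standard [6], and a tree of successive SVDs is used in [2]. Induction over the modes is the method of [13]. Conditioning on local measurements to expose product structure is due to Brandão and Harrow [4], and truncation to few deviations from a product vector is used in [1]. The choice of measurement in section 3 was suggested by the duality of Hayden and Winter [9]. The proofs below do not rely on any of these results.

## 2. Averaging over the unfoldings.

For $S\subset\{1,\dots,d\}$, let $A_S$ be the unfolding of $\mathbf A$ whose rows are indexed by the modes in $S$. The empty set and the full set are included. Define
$$\Phi(\mathbf A,\mathbf C)=2^{-d}\sum_S\|A_S^*C_S\|^2,\qquad\Phi(\mathbf A)=\Phi(\mathbf A,\mathbf A).$$

We need two other expressions for this quantity. On the tensor product of two copies of our space, let $W_k$ exchange the two copies of mode $k$. Put
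$$P_k=\tfrac12(I+W_k),\qquad P=P_1\cdots P_d .$$
These are orthogonal projectors. Let $\mathbf g=g_1\otimes\dots\otimes g_d$, where the $g_k$ are independent standard complex Gaussian vectors.

**LEMMA 2.1.** *For all tensors $\mathbf A$ and $\mathbf C$,*
$$\Phi(\mathbf A,\mathbf C)=\|P(\mathbf A\otimes\mathbf C)\|^2=2^{-d}\,\mathbb E\,|\langle\mathbf g,\mathbf A\rangle|^2|\langle\mathbf g,\mathbf C\rangle|^2 .\tag{2.1}$$
*Consequently,*
$$\Phi(\mathbf A,\mathbf C)^2\le\Phi(\mathbf A)\Phi(\mathbf C),\qquad\Phi(\mathbf C)\le\|\mathbf C\|^4.\tag{2.2}$$

*Proof.* We have $P=2^{-d}\sum_S\prod_{k\in S}W_k$. Writing out the indices gives
$$\Big\langle\mathbf A\otimes\mathbf C,\prod_{k\in S}W_k\,(\mathbf A\otimes\mathbf C)\Big\rangle=\operatorname{tr}(A_SA_S^*C_SC_S^*)=\|A_S^*C_S\|^2 .$$
This proves the first equality. The second follows from $\mathbb E\,(g_kg_k^*)\otimes(g_kg_k^*)=I+W_k$. The Cauchy–Schwarz inequality and $\|P\|_2\le1$ give (2.2). ∎

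For $\mathbf U=u_1\otimes\dots\otimes u_d$ with unit factors, the definition gives $\Phi(\mathbf U)=1$ and
$$\Phi(\mathbf A,\mathbf U)=\Big\langle\mathbf A,\bigotimes_k\frac{I+u_ku_k^*}2\,\mathbf A\Big\rangle=\langle\mathbf A,2^{-N_u}\mathbf A\rangle .\tag{2.3}$$

## 3. Sampling a background.

**3.1. One mode.** TT-SVD expands a tensor in the singular vectors of its first unfolding. We use a redundant system, which also contains combinations of neighboring singular vectors.

Let $\Gamma$ be a positive semidefinite matrix of trace one, with nonzero eigenvalues $\lambda_0\ge\dots\ge\lambda_L$ and corresponding orthonormal eigenvectors $e_0,\dots,e_L$. Put $\lambda_{L+1}=0$. The *frame of $\Gamma$* consists of the vectors
$$f_{a,z}=\frac14\Big(\sqrt{\frac{\lambda_a}{\lambda_{a-1}}}\,e_{a-1}+ze_a\Big),\qquad1\le a\le L,\quad z\in\{1,i,-1,-i\},$$
and $f_a=\sqrt{\mu_a}\,e_a$ for $0\le a\le L$, where
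$$\mu_0=1-\frac{\lambda_1}{4\lambda_0},\qquad\mu_a=\frac34-\frac{\lambda_{a+1}}{4\lambda_a}\quad(a\ge1).$$
All $\mu_a$ lie in $[1/2,1]$. The cross terms cancel in the sum over $z$, so $\sum_fff^*$ is the orthogonal projector onto the range of $\Gamma$. The numbers $p_f=\langle f,\Gamma f\rangle$ are therefore probabilities, with
$$p_{f_a}=\mu_a\lambda_a,\qquad p_{f_{a,z}}=\lambda_a/8 .$$
Every frame vector except $f_0$ is called *marked*. We put $\chi(f)=1$ for marked $f$ and $\chi(f_0)=0$.

The next inequality with $c=0$ is just Cauchy–Schwarz. The point is the fixed gain on every marked vector.

**LEMMA 3.1.** *For arbitrary complex numbers $b_f$,*
$$\Big\|\sum_fb_ff\Big\|^4\le\sum_fe^{-8c\chi(f)}\,\frac{|b_f|^4}{p_f}.\tag{3.1}$$

*Proof.* Let $v$ be a unit vector, and put $y_f=|\langle f,v\rangle|^2/p_f$. By Hölder's inequality,
$$\Big|\Big\langle v,\sum_fb_ff\Big\rangle\Big|\le\Big(\sum_fe^{-8c\chi(f)}\frac{|b_f|^4}{p_f}\Big)^{1/4}\Big(\sum_fe^{8c\chi(f)/3}p_fy_f^{2/3}\Big)^{3/4}.$$
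It suffices to show that the last sum is at most 1.

The function $\varphi(y)=(1+2y)/3-y^{2/3}$ is convex and nonnegative on $[0,\infty)$ and vanishes at 1. Since $\sum p_f=1$ and $\sum p_fy_f\le1$,
$$\sum_fp_fy_f^{2/3}\le1-\sum_fp_f\varphi(y_f).\tag{3.2}$$
Both $\varphi(3/4)$ and $\varphi(5/4)$ exceed $1/160$. Convexity then gives
$$\varphi(y)\ge\frac{\max(y,5/4)}{200}\qquad\text{if }|y-1|\ge\frac14.\tag{3.3}$$

For $1\le a\le L$, let $G_a$ be the group of six vectors $f_{a-1},f_a,f_{a,z}$. With $t_a=\langle e_a,v\rangle/\sqrt{\lambda_a}$ we have
$$y_{f_a}=|t_a|^2,\qquad y_{f_{a,z}}=\tfrac12|t_{a-1}+\bar zt_a|^2 .$$
If $|t_{a-1}|^2$ and $|t_a|^2$ both exceed $3/4$, then one of the four phases gives
$$y_{f_{a,z}}>\frac34\Big(1+\frac1{\sqrt2}\Big)>\frac54 .$$
So every group contains a vector with $|y_f-1|\ge1/4$.

Put $Y_a=\max(5/4,\max_{f\in G_a}y_f)$. By (3.3), $\sum_{f\in G_a}\varphi(y_f)\ge Y_a/200$. Each $f\in G_a$ has $p_f\ge\lambda_a/8$, and each frame vector belongs to at most two groups. Hence
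$$\sum_fp_f\varphi(y_f)\ge\frac1{3200}\sum_{a=1}^L\lambda_aY_a .$$
The vector $f_a$ and the four vectors $f_{a,z}$ have total probability at most $3\lambda_a/2$, so
$$\sum_{f\text{ marked}}p_fy_f^{2/3}\le\frac32\sum_{a=1}^L\lambda_aY_a .$$
Since $e^{8c/3}-1\le1/4800$, these two estimates and (3.2) give the required bound. ∎

**3.2. The sweep.** For a tensor $\mathbf X$ and a vector $f$, let $\mathbf X[f]$ be the contraction of the first mode of $\mathbf X$ with $\bar f$. Suppose that $\|\mathbf X\|=1$, and let $\Gamma=XX^*$, where $X$ is the first unfolding. The frame of $\Gamma$ satisfies
$$\mathbf X=\sum_ff\otimes\mathbf X[f],\qquad\|\mathbf X[f]\|^2=p_f.\tag{3.4}$$

---

**Algorithm 1.** Sampling a background.

**Require:** Tensor $\mathbf A$ with $\|\mathbf A\|=1$.
**Ensure:** Random background $u=(u_1,\dots,u_d)$.

1. $\mathbf X:=\mathbf A$.
2. **for** $k=1$ to $d$ **do**
3. &emsp; Compute the SVD of the first unfolding $X$ of $\mathbf X$, and the frame of $XX^*$.
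4. &emsp; $u_k:=e_0$.
5. &emsp; Draw a frame vector $f$ with probability $p_f$.
6. &emsp; $\mathbf X:=\mathbf X[f]/\sqrt{p_f}$.
7. **end for**

---

Ties in the SVD are resolved by any fixed rule. The algorithm has no parameters.

Suppose that $\mathbf A$ is given in the TT-format, in any one ordering, with ranks at most $\rho$ and mode sizes at most $n$. Orthogonalize the cores from right to left as in [11, Algorithm 2], at a cost of $\mathcal O(dn\rho^3)$ operations. Then $\mathbf X$ is always a row vector of length at most $\rho$ times the remaining cores, and step 3 reduces to the SVD of a matrix of size at most $n\times\rho$. Each sample costs
$$\mathcal O(dn\rho^2)$$
operations, with the usual count for the SVD.

A *path* $x$ is a possible sequence of $d$ frame vectors drawn by the algorithm. We write $\mathbf F_x$ for their tensor product, $\chi(x)$ for the number of marked ones, $p(x)$ for the probability of the path, and $u(x)$ for the resulting background. Repeated use of (3.4) gives
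$$\mathbf A=\sum_xa_x\mathbf F_x,\qquad|a_x|^2=p(x).\tag{3.5}$$

## 4. The main inequality.

Two estimates for expansions over paths are needed. The first shows that paths with many marks contribute little to $\Phi$. This is so even when they carry the whole Frobenius norm.

**LEMMA 4.1.** *For arbitrary complex numbers $b_x$,*
$$\Phi\Big(\sum_xb_x\mathbf F_x\Big)\le\sum_xe^{-8c\chi(x)}\frac{|b_x|^4}{p(x)} .$$

*Proof.* We use induction on $d$. For $d=0$ both sides equal $|b|^4$.

Group the paths by their first vector, and write the tensor as $\mathbf T=\sum_ff\otimes\mathbf T_f$. Split $\mathbf g=g_1\otimes\mathbf g'$. We have $\mathbb E|\langle g_1,w\rangle|^4=2\|w\|^4$ for every vector $w$. Thus (2.1) and Lemma 3.1 give
$$\Phi(\mathbf T)=2^{-(d-1)}\,\mathbb E\,\Big\|\sum_f\langle\mathbf g',\mathbf T_f\rangle f\Big\|^4\le\sum_f\frac{e^{-8c\chi(f)}}{p_f}\,\Phi(\mathbf T_f).$$
Each $\mathbf T_f$ is an expansion over the paths of $\mathbf A[f]/\sqrt{p_f}$. Apply the induction hypothesis to it. Marks add and probabilities multiply along a path, which gives the claim. ∎

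The second estimate is a weighted Bessel inequality. It shows that the projector $P$ suppresses a pair consisting of a path with few marks and a tensor with many deviations from the background of that path.

**LEMMA 4.2.** *For arbitrary tensors $\mathbf Z_x$,*
$$\Big\|\sum_xP(\mathbf F_x\otimes\mathbf Z_x)\Big\|^2\le\sum_x\|\mathbf Z_x\|^2\tag{4.1}$$
*and*
$$\Big\|\sum_xP(\mathbf F_x\otimes\mathbf Z_x)\Big\|^2\le\sum_x2^{\chi(x)}\big\langle\mathbf Z_x,(2/3)^{N_{u(x)}}\mathbf Z_x\big\rangle.\tag{4.2}$$

*Proof.* We use the following fact. If vectors $h_j$ satisfy $\sum_jh_jh_j^*\preceq I$, then $\|\sum_jh_j\otimes\mathbf Y_j\|^2\le\sum_j\|\mathbf Y_j\|^2$, because the matrix with columns $h_j$ is a contraction.

Summing over the last vector of a path, then over the previous one, and so on, gives $\sum_x\mathbf F_x\mathbf F_x^*\preceq I$. This proves (4.1).

We prove (4.2) by induction on $d$, the case $d=0$ being trivial. All paths have the same $u_1=e_0$. Complete it to an orthonormal basis $(e_b)$ of the first mode. Put $\theta_0=1$ and $\theta_b=2/3$ for $b\ne0$, and define
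$$h_{f,b}=2^{-\chi(f)/2}\,\theta_b^{-1/2}\,P_1(f\otimes e_b).$$
The unmarked vector is a multiple of $u_1$ with norm at most one, so $\sum_f2^{-\chi(f)}ff^*\preceq I-Q_1/2$. Also $\sum_b\theta_b^{-1}e_be_b^*=I+Q_1/2$. Therefore
$$\sum_{f,b}h_{f,b}h_{f,b}^*\preceq P_1\big((I-Q_1/2)\otimes(I+Q_1/2)\big)P_1 .$$

The right side vanishes on antisymmetric vectors. Each vector $e_a\otimes e_b+e_b\otimes e_a$ is an eigenvector of it, with eigenvalue

- $1$ if $a=b=0$;
- $\frac12(\frac32+\frac12)=1$ if exactly one index is zero;
- $\frac12\cdot\frac32=\frac34$ if neither index is zero.

Hence $\sum_{f,b}h_{f,b}h_{f,b}^*\preceq I$.

Write $x=(f,x')$, $P'=P_2\cdots P_d$, and $\mathbf Z_x=\sum_be_b\otimes\mathbf Z_{x,b}$. The sum in (4.2) equals
$$\sum_{f,b}P_1(f\otimes e_b)\otimes\mathbf Y_{f,b},\qquad\mathbf Y_{f,b}=\sum_{x'}P'(\mathbf F_{x'}\otimes\mathbf Z_{(f,x'),b}).$$
Its squared norm is thus at most $\sum_{f,b}2^{\chi(f)}\theta_b\|\mathbf Y_{f,b}\|^2$. Apply the induction hypothesis to each $\mathbf Y_{f,b}$. The sum over $b$ with weights $\theta_b$ restores the factor $(2/3)^{Q_1}$, and (4.2) follows. ∎

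**THEOREM 4.3.** *Let $\|\mathbf A\|=1$, and let $u$ be produced from $\mathbf A$ by Algorithm 1. For every tensor $\mathbf C$ and every integer $m\ge0$,*
$$\Phi(\mathbf A,\mathbf C)^{1/2}\le\big(\mathbb E\,\|\Pi_u^m\mathbf C\|^2\big)^{1/2}+2e^{-cm}\|\mathbf C\|.\tag{4.3}$$
*In particular, (1.2) holds.*

*Proof.* Assume that $\|\mathbf C\|=1$, and abbreviate $\Pi_x=\Pi^m_{u(x)}$. Let $\mathbf T$ be the part of the expansion (3.5) with $\chi(x)>m/2$. Then
$$P(\mathbf A\otimes\mathbf C)=\sum_{\chi(x)\le m/2}a_xP(\mathbf F_x\otimes\Pi_x\mathbf C)+\sum_{\chi(x)\le m/2}a_xP\big(\mathbf F_x\otimes(I-\Pi_x)\mathbf C\big)+P(\mathbf T\otimes\mathbf C).$$

By (4.1), the first sum has squared norm at most
$$\sum_xp(x)\|\Pi_x\mathbf C\|^2=\mathbb E\,\|\Pi_u^m\mathbf C\|^2 .$$

On the range of $I-\Pi_x$ we have $N_{u(x)}>m$. By (4.2), the second sum has squared norm at most
$$2^{m/2}(2/3)^m=(8/9)^{m/2}\le e^{-2cm}.$$

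Finally, Lemma 4.1 gives $\Phi(\mathbf T)\le e^{-4cm}\sum_xp(x)=e^{-4cm}$. By (2.1) and (2.2),
$$\|P(\mathbf T\otimes\mathbf C)\|\le\Phi(\mathbf T)^{1/4}\Phi(\mathbf C)^{1/4}\le e^{-cm}.$$

The triangle inequality and (2.1) now give (4.3). Taking $\mathbf C=\mathbf A$ gives (1.2). ∎

The distribution of $u$ does not depend on $\mathbf C$. We can therefore use the same sampler for every residual that arises in an approximation.

## 5. Approximation by tensors of low degree.

**5.1. The error estimate.** Let $\tau_r(S)$ be the Frobenius distance from $A_S$ to the matrices of rank at most $r$.

**THEOREM 5.1.** *Let $\|\mathbf A\|=1$, and let $r,M\ge1$ and $m\ge0$ be integers. Let $\mathcal S$ be a family of at least $\kappa2^d$ sets of modes, where $\kappa>0$, such that*
$$\frac1{|\mathcal S|}\sum_{S\in\mathcal S}\tau_r(S)^2\le\tau^2 .$$
*Let $u^1,\dots,u^M$ be independent outputs of Algorithm 1, and let $\mathbf A_M$ be the orthogonal projection of $\mathbf A$ onto the sum of the ranges of $\Pi^m_{u^1},\dots,\Pi^m_{u^M}$. Then*
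$$\mathbb E\,\|\mathbf A-\mathbf A_M\|^2\le\tau^2+\frac{4r}{\kappa M}+4\sqrt{\frac r\kappa}\;e^{-cm}.$$

*Proof.* Define $\mathbf A_j$ in the same way from the first $j$ samples, with $\mathbf A_0=0$. Fix these samples, and put $\mathbf C=\mathbf A-\mathbf A_j$ and $q_j=\|\mathbf C\|\le1$. By orthogonality, $q_j^2=\langle\mathbf A,\mathbf C\rangle$.

For $S\in\mathcal S$, the truncated SVD gives $A_S=A_SR+E$, where $R$ is an orthogonal projector of rank at most $r$ and $\|E\|=\tau_r(S)$. Therefore
$$q_j^2=\operatorname{tr}(RA_S^*C_S)+\operatorname{tr}(E^*C_S)\le\sqrt r\,\|A_S^*C_S\|+\tfrac12\big(\tau_r(S)^2+q_j^2\big).$$
Averaging over $\mathcal S$ and using the Cauchy–Schwarz inequality, we obtain
$$q_j^2-\tau^2\le2\sqrt{r/\kappa}\;\Phi(\mathbf A,\mathbf C)^{1/2}.$$

Put $\delta=4\sqrt{r/\kappa}\,e^{-cm}$. The next sample $u=u^{j+1}$ is independent of $\mathbf C$, so Theorem 4.3 gives
$$\mathbb E_u\|\Pi_u^m\mathbf C\|^2\ge\frac\kappa{4r}\,(q_j^2-\tau^2-\delta)_+^2 .$$
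The tensor $\mathbf A_j+\Pi_u^m\mathbf C$ belongs to the space that defines $\mathbf A_{j+1}$. Hence
$$q_{j+1}^2\le q_j^2-\|\Pi_u^m\mathbf C\|^2 .$$

Let $Y_j=\mathbb E\,q_j^2-\tau^2-\delta$. Jensen's inequality yields
$$Y_{j+1}\le Y_j-\frac\kappa{4r}(Y_j)_+^2 .$$
If $Y_M\le0$, we are done. Otherwise $Y_0,\dots,Y_M$ are all positive, and $1/Y_{j+1}\ge1/Y_j+\kappa/(4r)$. It follows that $Y_M\le4r/(\kappa M)$. ∎

**COROLLARY 5.2.** *Let $\|\mathbf A\|=1$ and $0<\varepsilon\le1$. Suppose that, in a fraction $\kappa>0$ of the $d!$ orderings of the modes, $\mathbf A$ has a TT-approximation with ranks at most $r$ and error at most $\tau$. Put*
$$M=\Big\lceil\frac{8r}{\kappa\varepsilon^2}\Big\rceil,\qquad m=\Big\lceil\frac1c\log\frac{8\sqrt{r/\kappa}}{\varepsilon^2}\Big\rceil .$$
*Then there is a sum $\mathbf B$ of $M$ tensors of degree $m$ such that $\|\mathbf A-\mathbf B\|^2\le\tau^2+\varepsilon^2$.*

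*Proof.* Choose an ordering uniformly, and choose $k$ independently from the binomial distribution with parameters $d$ and $1/2$. The first $k$ modes form a uniformly distributed set $S$. If the ordering is good, then $\tau_r(S)\le\tau$. So at least $\kappa2^d$ sets have this property, and Theorem 5.1 applies. ∎

For a symmetric tensor all orderings are equivalent. A single successful run of TT-SVD then verifies the hypothesis with $\kappa=1$.

**5.2. From TT to canonical.** Suppose that all mode sizes are at most $n$. Completing each $u_k$ to an orthonormal basis gives a basis of the range of $\Pi_u^m$ that consists of at most $(dn)^m$ rank-one tensors. The approximation in Corollary 5.2 thus has canonical rank at most
$$M(dn)^m .$$
This is a converse to [11, Corollary 2.3] with a quasi-polynomial loss.

Given the backgrounds, the coefficients solve a linear least squares problem with at most this many unknowns. Its data are scalar products of rank-one tensors with each other and with $\mathbf A$, which are computed by [11, Algorithm 3]. All nonlinear parameters are found in $\mathcal O(dn\rho^3+Mdn\rho^2)$ operations, but we do not claim a polynomial bound for the complete representation.

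**5.3. Sharpness.** We first show that the number of terms must be linear in $r$, even if their coefficients may be arbitrarily large. Consider
$$\mathbf G=r^{-1/2}\sum_{a=1}^re_a^{\otimes d},$$
where $e_1,\dots,e_r$ are orthonormal. All its unfoldings have rank at most $r$.

**PROPOSITION 5.3.** *Fix $r$, $M$, and $m$. As $d\to\infty$, the squared distance from $\mathbf G$ to every sum of $M$ tensors of degree $m$ is at least $1-M/r-o(1)$, uniformly in the backgrounds. Moreover, $\max_u\|\Pi_u^m\mathbf G\|\to r^{-1/2}$.*

*Proof.* Say that $a$ is near $u$ if $|\langle e_a,u_k\rangle|^2>1/2$ for more than $d/2$ modes. At most one index is near a given background. Thus at least $r-M$ indices are near none of $u^1,\dots,u^M$.

Fix such an index $a$. Choose disjoint sets $Z_1,\dots,Z_M$, each of $\lfloor d/(2M)\rfloor$ modes, such that $|\langle e_a,u_k^j\rangle|^2\le1/2$ for $k\in Z_j$. Let $R_j$ project onto the tensors with more than $m$ deviations from $u^j$ inside $Z_j$. These projectors commute, and $R_j\Pi_{u^j}^m=0$. So
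$$\mathbf Y_a=R_1\cdots R_M\,e_a^{\otimes d}$$
is orthogonal to all the admissible sums. Moreover, $\|\mathbf Y_a-e_a^{\otimes d}\|^2$ is at most $M$ times the probability of at most $m$ heads in $\lfloor d/(2M)\rfloor$ fair coin tosses. This tends to zero.

Testing $\mathbf G$ against the normalized sum of the $\mathbf Y_a$ proves the first assertion. The case $M=1$ gives the upper bound in the second, and the background $(e_1,\dots,e_1)$ gives the lower bound. ∎

Since $\Phi(\mathbf G)\ge1/r$, the coefficient of the maximum in (1.2) cannot be reduced.

Next, the degree in Theorem 5.1 must grow with $\log(1/\kappa)$. Let $d=2\ell$, and take the tensor product of $\ell$ copies of the matrix $I_n/\sqrt n$. A fraction $\kappa=2^{-\ell}$ of its unfoldings have rank one. If $m<d$, all admissible sums are annihilated by projecting each mode $k$ onto the orthogonal complement of $u_k^1,\dots,u_k^M$. This projection removes at most $dM/n$ of the squared norm of our tensor. Any nontrivial bound with $M$ independent of $n$ therefore requires $m\ge2\log_2(1/\kappa)$.

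A logarithmic degree is needed in (1.2) even when every unfolding has low rank. Let $\mathbf D$ be the determinant tensor with $d=n$, scaled to unit norm. Its unfoldings have ranks $\binom nk\le2^n$, so $\Phi(\mathbf D)\ge2^{-n}$. By Hadamard's inequality, contracting $n-m$ modes with unit vectors leaves squared norm at most $m!/n!$. Summing over the choices of these modes gives
$$\|\Pi_u^m\mathbf D\|^2\le\binom nm\frac{m!}{n!}=\frac1{(n-m)!}.$$
For $m\le n/2$ and large $n$, this is smaller than any fixed power of $\Phi(\mathbf D)$. In particular, the spectral norm, which is the case $m=0$, cannot satisfy a polynomial inverse theorem.

Finally, complex backgrounds are needed even for real tensors. With $v=(1,i)^\top/\sqrt2$, the real tensor $(v^{\otimes d}+\bar v^{\otimes d})/\sqrt2$ has unfolding ranks at most 2. Every real unit vector has squared scalar product $1/2$ with $v$ and with $\bar v$. For fixed $m$, the component of degree $m$ at any real background therefore tends to zero as $d\to\infty$.

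## 6. Further consequences.

For $0<\delta\le1$, put
$$m(\delta)=\big\lceil c^{-1}\log(4/\sqrt\delta)\big\rceil,$$
so that $2e^{-cm(\delta)}\le\sqrt\delta/2$.

**6.1. The product test.** The product test takes two copies of a quantum state and accepts if every pair of corresponding modes is found in the symmetric subspace. By (2.1), it accepts with probability $\Phi(\mathbf A)$.

**COROLLARY 6.1.** *Let $\|\mathbf A\|=1$. If $\Phi(\mathbf A)\ge\delta$, then some background satisfies*
$$\|\Pi_u^{m(\delta)}\mathbf A\|^2\ge\Phi(\mathbf A)/4 .$$
*Conversely, $\Phi(\mathbf A)\ge4^{-m}\|\Pi_u^m\mathbf A\|^4$ for all $u$ and $m$.*

*Proof.* The first statement follows from (1.2). By (2.2) and (2.3),
$$\Phi(\mathbf A)^{1/2}\ge\langle\mathbf A,2^{-N_u}\mathbf A\rangle\ge2^{-m}\|\Pi_u^m\mathbf A\|^2 ,$$
which is the second. ∎

Thus a state passes with probability $\delta^{\mathcal O(1)}$ exactly when it has weight $\delta^{\mathcal O(1)}$ within $\mathcal O(\log(1/\delta))$ deviations of a product state, for $\delta\le1/2$.

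The corollary also applies to entropy. If the entanglement entropy, averaged over all bipartitions, is $h$, then Jensen's inequality gives $\Phi\ge e^{-h}$. The state then has weight at least $e^{-h}/4$ in degree $\mathcal O(1+h)$ at a single background.

**6.2. Locating rank-one components.** Algorithm 1 comes close to every significant rank-one component of a tensor, with no assumption on the rest of the tensor.

**COROLLARY 6.2.** *Let $\|\mathbf A\|=1$, and let $\mathbf V=v_1\otimes\dots\otimes v_d$ have unit factors and satisfy $|\langle\mathbf V,\mathbf A\rangle|^2\ge\delta$. With probability at least $\delta/8$, the output of Algorithm 1 satisfies*
$$\sum_{k=1}^d\big(1-|\langle u_k,v_k\rangle|^2\big)=\mathcal O(\log(2/\delta)),$$
*with an absolute implied constant.*

*Proof.* By (2.3), $\Phi(\mathbf A,\mathbf V)\ge\delta$. Theorem 4.3 with $m=m(\delta)$ gives $\mathbb E\|\Pi_u^m\mathbf V\|^2\ge\delta/4$. Hence $\|\Pi_u^m\mathbf V\|^2\ge\delta/8$ with probability at least $\delta/8$. Put $s_k=1-|\langle u_k,v_k\rangle|^2$. On this event,
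$$2^{-m}\delta/8\le\langle\mathbf V,2^{-N_u}\mathbf V\rangle=\prod_k(1-s_k/2)\le\exp\Big(-\frac12\sum_ks_k\Big).$$
Taking logarithms completes the proof. ∎

**6.3. Bounded functions.** Let $\Omega$ be a finite set with a probability measure $\nu$ of full support. For $F:\Omega^d\to\mathbb C$, define
$$\operatorname{swap}(F)=\mathbb E\;F(x)\,F(y)\,\overline{F(x_S,y_{S^c})}\;\overline{F(y_S,x_{S^c})},$$
where $x$ and $y$ are independent with law $\nu^d$ and $S$ is a uniformly random set of coordinates. This is the fourth power of the swap norm of [3]. A function has degree $m$ if it is a sum of functions of at most $m$ coordinates each.

**THEOREM 6.3.** *Suppose that $|F|\le1$ and $\operatorname{swap}(F)\ge\delta>0$. There are functions $\psi_k:\Omega\to\mathbb C$ with $|\psi_k|=1$, and a function $L$ of degree $\mathcal O(\log(2/\delta))$ with $\mathbb E|L|^2=1$, such that*
$$\Big|\mathbb E\;F(x)\,\overline{L(x)\psi_1(x_1)\cdots\psi_d(x_d)}\Big|\ge\frac{\sqrt\delta}4 .$$
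*The implied constant does not depend on $\Omega$, $\nu$, or $d$.*

*Proof.* The tensor with entries $A(x)=F(x)\prod_k\sqrt{\nu(x_k)}$ satisfies $\|\mathbf A\|\le1$ and $\Phi(\mathbf A)=\operatorname{swap}(F)$. Apply Corollary 6.1 to $\mathbf A/\|\mathbf A\|$. This gives a background $u$ with $\|\Pi_u^m\mathbf A\|^2\ge\delta/4$, where $m=m(\delta)$.

Write $u_k=\sqrt\nu\,h_k$. Put $\psi_k=h_k/|h_k|$, with the value 1 where $h_k=0$, and put $v_k=\sqrt\nu\,\psi_k$. Define
$$s_k=1-|\langle u_k,v_k\rangle|^2=1-(\mathbb E|h_k|)^2,\qquad s=\sum_ks_k .$$
Since $|F|\le1$, contracting $\mathbf A$ with the vectors $u_k$, $k\in S$, leaves norm at most $\prod_{k\in S}\mathbb E|h_k|$. Averaging the squares over $S$ as in (2.3) gives
$$2^{-m}\delta/4\le\langle\mathbf A,2^{-N_u}\mathbf A\rangle\le\prod_k(1-s_k/2)\le e^{-s/2}.$$
Thus $s=\mathcal O(\log(2/\delta))$.

We now move the background from $u$ to $v$. Let $Q_k'=I-v_kv_k^*$. Since $\|Q_k'-Q_k\|_2=\sqrt{s_k}$, we have $Q_k'\preceq2Q_k+2s_kI$, and hence
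$$I+Q_k'\preceq(1+2s_k)(I+2Q_k).$$
Taking tensor products gives $2^{N_v}\preceq e^{2s}3^{N_u}$. The unit tensor $\mathbf X=\Pi_u^m\mathbf A/\|\Pi_u^m\mathbf A\|$ therefore satisfies
$$\|(I-\Pi_v^{m'})\mathbf X\|^2\le2^{-m'}e^{2s}3^m\le\delta/16$$
for some $m'=\mathcal O(\log(2/\delta))$. As $\langle\mathbf X,\mathbf A\rangle\ge\sqrt\delta/2$, it follows that $\|\Pi_v^{m'}\mathbf A\|\ge\sqrt\delta/4$.

The range of $\Pi_v^{m'}$ corresponds exactly to the functions $L\psi_1\cdots\psi_d$ with $L$ of degree $m'$. The normalized projection of $\mathbf A$ gives the required $L$. ∎

## 7. Conclusion and future work.

A complex tensor that is compressible with TT-ranks $r$ in a fixed fraction of all orderings is, to any fixed additional accuracy, a sum of $\mathcal O(r)$ higher-degree analogues of the Laplace-like and Scholes-like tensors. Their degree is logarithmic in $r$. Their backgrounds are obtained from SVDs of small matrices, with no search over orderings and no local optimization.

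The results are theoretical. With the present value of $c$ they are informative only for very large $d$, and we have made no numerical experiments. Most of the loss occurs in Lemma 3.1, so a better frame would improve every bound. We also do not know whether the individual terms can be chosen with TT-ranks polynomial in $r$, $1/\kappa$, and $1/\varepsilon$. If they can, the representation would have polynomial size.
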